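\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1truein]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title[Fast Information without Fast Parameters]{Fast Information without Fast Parameters in Ergodic Rough Fractional SDEs under Continuous Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a scalar SDE with a smooth contracting drift and additive fractional noise of Hurst parameter $H<1/2$, observed on $[0,T]$. For affine drifts, the mean is estimable at the fast rate $T^{1-H}$. We show that for nonlinear drifts the same large Fisher information may belong to no parameter at all. Suppose that the model contains the positive multiples of its drifts, and that the value, slope and curvature of the drift at its zero vary independently. Then every $C^2$ function of the parameter has efficient rate $\sqrt T$ at almost every non-critical point, and no smooth reparameterization makes the rate matrix diagonal. For linear combinations of $p$ independent analytic functions including the constant, a fast parameter exists on a set of positive measure if and only if $p=2$. Near almost every point, exactly $\lfloor (p-1)/2\rfloor$ constraints are needed to recover one. We also express the asymptotic minimax risk, optimized over all normalized scalar parameters, through a Carnot--Carath\'eodory distance.
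\end{abstract}

\maketitle

\section{Introduction}
Let $X$ solve the scalar stochastic differential equation (SDE)
\begin{equation}\label{sde}
\dd X_t=a(X_t;\theta)\,\dd t+\sigma\,\dd B^H_t,\quad X_0=x_0,\quad t\in[0,T],
\end{equation}
driven by a fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1/2)$. The whole path is observed, $H$ and $\sigma>0$ are known, and $\theta\in\Theta\subset\R^p$ is estimated as $T\to\infty$. Throughout, the drift is smooth, identifiable and uniformly decreasing in $x$, with bounded $x$-derivatives (Assumption~\ref{A1}).

The best understood case is the fractional Ornstein--Uhlenbeck (fOU) process, whose drift is $\gamma-\alpha x=-\alpha(x-\mu)$. Its maximum likelihood estimator (MLE) was studied in \cite{KL,BK} for $\mu=0$ and in \cite{LR,TXY} for unknown $\mu$. Chiba and Takabatake \cite{CT} showed that the choice of coordinates matters when $H<1/2$. If $\mu\neq0$, then $\alpha$ and $\gamma$ both have efficient rate $\sqrt T$, and local asymptotic normality (LAN) needs a non-diagonal rate matrix, as in \cite{BF,BM}. In the coordinates $(\alpha,\mu)$ the rate matrix becomes diagonal, and $\mu$ has the faster efficient rate $T^{1-H}$.

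For nonlinear drifts, LAN was proved in \cite{LNT} for $H>1/2$. For $1/4<H<1/2$, Chiba \cite{C18,C20} expanded the likelihood and constructed an M-estimator. He found information of order $T^{2-2H}$ along each coordinate for which $\partial_{\theta_i}a$ has non-zero stationary mean. This happens in every model with an intercept. The question left by these works is which parameter of a nonlinear model plays the role of $\mu$, so that it can be estimated at the rate $T^{1-H}$ when the other parameters are unknown.

We show that under a simple rank condition there is none. Let $\pi_\theta$ be the stationary distribution. The Fisher information matrix is asymptotically
\begin{equation}\label{info}
\cI_T(\theta):=TJ(\theta)+\frac{T^{2-2H}}{\sigma^2\lambda_H}\,\omega_\theta^{\otimes2},\qquad
\omega_\theta:=\sum_{i=1}^p\pi_\theta(\partial_{\theta_i}a)\,\dd\theta_i,
\end{equation}
with $J$ and $\lambda_H$ defined below. A parameter $\psi(\theta)$ with $\dd\psi\ne0$ has efficient rate $T^{1-H}$ where $\dd\psi$ is a multiple of the one-form $\omega$, and $\sqrt T$ elsewhere. In the first case we call it \emph{fast}. Suppose that the model contains the positive multiples of its drifts, and let $z(\theta)$ be the zero of $a(\cdot\,;\theta)$. We prove the following.
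\begin{enumerate}
\item Where the derivatives of orders $0,\dots,2k$ of the drift at $z$ vary independently with the parameter,
\begin{equation}\label{contact}
\omega\wedge(\dd\omega)^k\neq0\quad\text{almost everywhere}.
\end{equation}
If this independence holds for $k=1$, a $C^2$ parameter is fast only on a null set, and no smooth change of coordinates makes the rate matrix diagonal.
\item If a parameter is fast on an open set where $\dd z\neq0$, it is locally a function of $z$. Thus the only possible successor of $\mu$ is the zero of the drift.
\item Let $a=\sum_{i=1}^p\theta_if_i$, with linearly independent analytic $f_i$ and $f_1=1$. A $C^2$ parameter can be fast on a set of positive measure if and only if $p=2$. In particular, adding any one non-affine analytic term with bounded derivatives to the fOU drift destroys every fast parameter, outside a null set. Near almost every point, exactly $\lfloor(p-1)/2\rfloor$ constraints are needed to recover one.
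\end{enumerate}

In the high-frequency model of \cite{BF}, the singularity of the information is removed by a coordinate that depends on the sample size. We therefore also consider arbitrary, possibly $T$-dependent, parameters. For a compact convex $K\subset\Theta$ and distinct $\theta_0,\theta_1\in K$, we prove
\begin{equation}\label{intro-minimax}
\lim_{T\to\infty}\ T\inf_{\psi(\theta_1)-\psi(\theta_0)=1}\ \inf_{\widehat\psi_T}\ \sup_{\theta\in K}E^T_\theta[(\widehat\psi_T-\psi(\theta))^2]=\frac1{d_K(\theta_0,\theta_1)^2},
\end{equation}
where $d_K$ is the Carnot--Carath\'eodory distance of $(\ker\omega,J)$. It is finite between interior points of $K$ when the condition in (1) holds on $K$ with $k=1$. Finally, for general LAN families with two rates $r_T\le R_T$ attached to a fixed $C^1$ frame, we show that non-integrability of the slow directions forces $R_T=o(r_T^2)$. The models \eqref{sde} realize every exponent between $1$ and $2$.

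Integrability conditions are familiar from the construction of orthogonal parameters \cite{CR}, and reparameterizations separating strongly and weakly identified parameters are built in \cite{HM}. The geometric tools we use are classical: the theorems of Pfaff and Chow--Rashevskii, Riemannian approximation, and a subelliptic Poincar\'e inequality \cite{BCG,Mo,Je}.

The main difficulty is \eqref{contact}, since $\pi_\theta$ has no known formula and $X$ is not Markovian. We multiply the drift by $\lambda>0$. As $\lambda\to\infty$, the rescaled process tends to an fOU process, for which $\dd\omega$ is tridiagonal in the Hermite basis. To return to finite $\lambda$, we prove that the stationary law and its linear response are real analytic in $\lambda$. The closest earlier result that we know is the smoothness in a parameter proved in \cite{LPS}. Our proof of analyticity uses the fact that rescaling the drift is always a direction with information of order $T$ only.

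Section~\ref{s:notation} fixes the notation and Section~\ref{s:prelim} collects preliminary results. The main results are stated in Section~\ref{s:main}. Efficient rates and variances are derived in Section~\ref{s:eff}, and Section~\ref{s:proof} contains the remaining proofs.

\section{Notation}\label{s:notation}
Let $B^H$ be a two-sided fBm on $(\Omega,\mathcal F,\mathbb P)$ with $H\in(0,1/2)$. Let $\cS$ be the space of smooth functions on $\R$ whose derivatives of every order $j\geq1$ are bounded. Put $\|h\|:=|h(0)|+\sup|h'|$ and $\cD:=\{b\in\cS:\sup b'<0\}$. We write $a_\theta:=a(\cdot\,;\theta)$, $\dot a_\theta:=\nabla_\theta a_\theta$ and $\partial_va:=v^*\dot a_\theta$ for $v\in\R^p$. The next assumption is in force for every statement about the model \eqref{sde}.

\begin{assumption}\label{A1}
The set $\Theta\subset\R^p$ is open and convex, $a\in C^\infty(\R\times\Theta)$, and:
\begin{enumerate}
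\item for each compact $K\subset\Theta$, $\sup_{\R\times K}\partial_xa<0$, and $\partial_x^j\partial_\theta^\nu a$ is bounded on $\R\times K$ for all $j\ge1$ and all multi-indices $\nu$;
\item the map $\theta\mapsto a_\theta$ is injective, and the components of $\dot a_\theta$ are linearly independent functions for each $\theta$.
\end{enumerate}
\end{assumption}

We also use the following objects.
\begin{enumerate}
\item For $b\in\cD$, $P_b^T$ is the law on $C[0,T]$ of the solution $X$ of \eqref{sde} with drift $b$. A subscript $\theta$ stands for $a_\theta$. The unique zero of $a_\theta$ is $z(\theta)$.
\item As in \cite{CT}, set
\begin{gather*}
\bar d_H:=\Gamma(\tfrac12-H)\Big(\frac{2H\Gamma(\frac32-H)\Gamma(H+\frac12)}{\Gamma(2-2H)}\Big)^{1/2},\qquad
\lambda_H:=\frac{2H\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)},\\
\cK f(t):=\frac1{\sigma\bar d_H}\int_0^t(t-s)^{-1/2-H}\Big(\frac st\Big)^{1/2-H}f(s)\,\dd s,\qquad \beta_t[h]:=\cK(h(X_\cdot))(t).
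\end{gather*}
Then $\beta_t[1]$ is a multiple of $t^{1/2-H}$ and $\int_0^T\beta_t[1]^2\dd t=j_HT^{2-2H}$, where $j_H:=(\sigma^2\lambda_H)^{-1}$.
\item A family is \emph{LAN at $\theta$} with invertible rate matrices $\varphi_T\to0$ and a positive definite matrix $\Sigma$ if, whenever $u_T\to u$,
\[
\log\frac{\dd P^T_{\theta+\varphi_Tu_T}}{\dd P^T_\theta}=u^*\Delta_T-\frac12u^*\Sigma u+o_{P^T_\theta}(1),\qquad \Delta_T\stackrel{\mathcal L}{\to}\mathcal N(0,\Sigma).
\]
\end{enumerate}
The $L^q(\mathbb P)$ norm is $\|\cdot\|_q$, and $I_p$ is the identity matrix. Constants implicit in $\lesssim$ do not depend on the time variables and are locally uniform in $\theta$. Null sets in $\Theta$ refer to Lebesgue measure.

\section{Preliminary Results of Fractional SDEs}\label{s:prelim}
\subsection{Stationary Solution and Linear Response}
Let $b\in\cD$ with $b'\le-\kappa<0$. There is a unique stationary solution $\bar X=\bar X^b$ driven by $B^H$, and it is Malliavin differentiable \cite[Theorem~2.4]{C18}. Its marginal law $\pi_b$ has a positive density \cite[Theorem~1.1]{LPS}. The difference of two solutions with the same noise solves an ordinary differential equation. This gives, for $\tilde b\in\cD$,
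\begin{equation}\label{contraction}
|X_t-\bar X_t|\le e^{-\kappa t}|x_0-\bar X_0|,\qquad
|\bar X^b_t-\bar X^{\tilde b}_t|\le\int_{-\infty}^te^{-\kappa(t-s)}|(b-\tilde b)(\bar X^{\tilde b}_s)|\,\dd s.
\end{equation}
Let $U$ be the stationary fOU process with drift $-x$. Comparison with $U$ bounds all moments of $X_t$ and $\bar X_t$ in terms of $\kappa$ and $\|b\|$. Taking expectations in the equation for $\bar X$ gives
\begin{equation}\label{centred}
\pi_b(b)=0.
\end{equation}
For $g,h\in\cS$, define the linear response
\[
\chi_b(h,g):=\E\Big[g'(\bar X_0)\int_{-\infty}^0e^{\int_s^0b'(\bar X_u)\dd u}h(\bar X_s)\,\dd s\Big]
\]
and the finite-horizon quantities
\[
\pi_b^n(g):=\E[g(X_n)],\qquad \chi_b^n(h,g):=\E\Big[g'(X_n)\int_0^ne^{\int_s^nb'(X_u)\dd u}h(X_s)\,\dd s\Big].
\]
The exponential factor is at most $e^{-\kappa(n-s)}$. Replacing $X$ by $\bar X$ changes it by $O(e^{-\kappa n}|x_0-\bar X_0|)$. Hence \eqref{contraction} yields
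\begin{equation}\label{expconv}
|\pi^n_b(g)-\pi_b(g)|+|\chi^n_b(h,g)-\chi_b(h,g)|\lesssim(1+n)e^{-\kappa n},
\end{equation}
where the constant depends on $b$ only through $\kappa$ and bounds on $\|b\|$ and $\sup|b''|$.

\begin{lemma}\label{l:domega}
The one-form $\omega_\theta(v)=\pi_\theta(\partial_va)$ is smooth, and
\begin{equation}\label{domega}
\dd\omega_\theta(v,w)=\chi_\theta(\partial_va,\partial_wa)-\chi_\theta(\partial_wa,\partial_va).
\end{equation}
\end{lemma}
\begin{proof}
Each $\theta$-derivative $Y$ of $X$ solves $Y'=a_\theta'(X)Y+F$ with $Y_0=0$. Here $F$ is a polynomial in the derivatives of lower order, with coefficients $O(1+|X|)$. By induction, all these derivatives are bounded in every $L^q$, uniformly in time and locally uniformly in $\theta$. Thus the functions $\theta\mapsto\pi^n_\theta(\partial_wa)$ are locally bounded in every $C^m$. By \eqref{expconv} and the Arzel\`a--Ascoli theorem, they converge to $\omega(w)$ with all derivatives. Their derivative in the direction $v$ is $\chi^n_\theta(\partial_va,\partial_wa)+\pi^n_\theta(\partial_v\partial_wa)$. Let $n\to\infty$ and antisymmetrize.
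\end{proof}

\subsection{Representation of Likelihood Ratio}
The laws $P^T_b$, $b\in\cD$, are equivalent. If $X$ has drift $b$, then by \cite{NO} and \cite[Theorem~2.8(1)]{C18},
\begin{equation}\label{girsanov}
\log\frac{\dd P^T_{\tilde b}}{\dd P^T_b}(X)=\int_0^T\beta_t[\tilde b-b]\,\dd W_t-\frac12\int_0^T\beta_t[\tilde b-b]^2\,\dd t,
\end{equation}
where $W$ is a Wiener process in the filtration of $X$.

For $f\in L^2(\R)$, the number $\sigma\|\cK f\|_{L^2[0,T]}$ is the Cameron--Martin norm of $\int_0^\cdot f$ on $[0,T]$, see \cite{DU,NO}. It is therefore the supremum of $\int\phi f/\|\int\phi\,\dd B^H\|_2$ over step functions $\phi\ne0$ on $[0,T]$. The variance of $\int\phi\,\dd B^H$ is a constant times $\int|\widehat\phi(\tau)|^2|\tau|^{1-2H}\dd\tau$. So Plancherel's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{CM}
\|\cK f\|^2_{L^2[0,T]}\lesssim\int_\R|\tau|^{2H-1}|\widehat f(\tau)|^2\,\dd\tau.
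\end{equation}

The matrix in \eqref{info} is $J(\theta):=(J_\theta(\partial_{\theta_i}a,\partial_{\theta_l}a))_{i,l}$, where
\begin{equation}\label{J}
J_\theta(h,g):=\frac{\mathrm B(1/2-H,2H)}{\sigma^2\bar d_H^{\,2}}\int_\R|t|^{-2H}\,\mathrm{Cov}[h(\bar X_t),g(\bar X_0)]\,\dd t.
\end{equation}
By Proposition~\ref{p:ergodic} below, $J$ is continuous and non-negative, and $v^*J(\theta)v=0$ only if $\partial_va$ is constant. Hence $J+\omega^{\otimes2}$ is positive definite, and for $T\geq1$,
\begin{equation}\label{infobounds}
T|v|^2\lesssim v^*\cI_T(\theta)v\lesssim T^{2-2H}|v|^2.
\end{equation}

\subsection{Maximum Likelihood Estimators}
Given a compact $K\subset\Theta$, fix a compact convex $K'\subset\Theta$ whose interior contains $K$. Let $\widehat\theta_T$ be a measurable maximizer of the likelihood over $K'$. The following tool is proved in Section~\ref{s:lan}. For the fOU process, compare \cite{CT}, and for $H>1/4$, compare \cite{C18,C20}.

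\begin{proposition}\label{p:lan}
Put $\Delta_T:=\cI_T(\theta)^{-1/2}\int_0^T\beta_t[\dot a_\theta]\,\dd W_t$.
\begin{enumerate}
\item Uniformly in $\theta\in K$, $\Delta_T\stackrel{\mathcal L}{\to}\mathcal N(0,I_p)$ and, for each $M>0$,
\[
\sup_{|u|\le M}\Big|\log\frac{\dd P^T_{\theta+\cI_T(\theta)^{-1/2}u}}{\dd P^T_\theta}(X)-u^*\Delta_T+\frac{|u|^2}2\Big|\stackrel{\mathbb P}{\to}0.
\]
\item Uniformly in $\theta\in K$, $\cI_T(\theta)^{1/2}(\widehat\theta_T-\theta)$ converges to $\mathcal N(0,I_p)$ in law and with all moments.
\item For a positive definite $\Sigma$, the model is LAN at $\theta$ with $(\varphi_T,\Sigma)$ if and only if $\varphi_T^*\cI_T(\theta)\varphi_T\to\Sigma$.
\end{enumerate}
\end{proposition}

\begin{remark}[\textit{Non-diagonal rate matrices}]\label{r:frame}
Near a point where $\omega\ne0$, choose a smooth invertible matrix $A(\theta)$ whose first $p-1$ columns span $\ker\omega_\theta$. By (3), LAN holds with
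\[
\varphi_T(\theta)=A(\theta)\,\mathrm{diag}(T^{-1/2},\dots,T^{-1/2},T^{H-1}).
\]
\end{remark}

\section{Main Results}\label{s:main}
We call $\psi\in C^2(\Theta)$ \emph{fast at $\theta$} if $\dd\psi_\theta$ is non-zero and is a multiple of $\omega_\theta$. Section~\ref{s:eff} shows that the efficient rate of $\psi$ is $T^{1-H}$ at such points, and $\sqrt T$ at all other points where $\dd\psi\neq0$. A smooth submanifold $S\subset\Theta$ is locally a model satisfying Assumption~\ref{A1}, with one-form $\omega|_S$. So the same definition and interpretation apply to submodels.

The next assumption says that the speed of mean reversion is unknown.

\begin{assumption}\label{A2}
There is a smooth map $(\lambda,\theta)\mapsto\lambda\cdot\theta$ from $(0,\infty)\times\Theta$ to $\Theta$ such that $a_{\lambda\cdot\theta}=\lambda a_\theta$.
\end{assumption}

It holds for drifts $\alpha\,b(x;\eta)$ with $\alpha$ ranging over $(0,\infty)$, and for drifts that are linear in $\theta$ on a cone. These two cases include both parameterizations in \cite{CT}. For $k\ge1$, define the open set
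\[
\Theta_k:=\Big\{\theta\in\Theta:\ \mathrm{rank}\big((\partial_x^j\partial_{\theta_i}a)(z(\theta);\theta)\big)_{0\le j\le 2k,\ 1\le i\le p}=2k+1\Big\}.
\]
Membership in $\Theta_k$ can be checked from the drift alone, and does not involve $H$, $\sigma$ or $\pi_\theta$.

\begin{theorem}\label{t:contact}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold, and let $\theta\in\Theta_k$. The set of $\lambda>0$ for which $\omega\wedge(\dd\omega)^k$ vanishes at $\lambda\cdot\theta$ is bounded and has no accumulation point in $(0,\infty)$. Consequently, $\omega\wedge(\dd\omega)^k\neq0$ on an open subset of $\Theta_k$ of full measure.
\end{theorem}

\begin{theorem}\label{t:fast}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item For every $\psi\in C^2(\Theta)$, the set of points of $\Theta_1$ at which $\psi$ is fast is null.
\item No non-empty open subset of $\Theta_1$ has smooth coordinates in which the model is LAN at every point with diagonal rate matrices. The rate matrices are allowed to depend on the point.
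\item If $\psi\in C^2(\Theta)$ is fast at every point of an open set $O\subset\Theta$, then $\dd z$ is a multiple of $\dd\psi$ on $O$. In particular, $\psi$ is a function of $z$ near each point of $O$ where $\dd z\ne0$.
\item The following holds for almost every $\theta\in\Theta_k$. If a submodel $S\ni\theta$ has a smooth parameter that is fast at every point of $S$, then $S$ has codimension at least $k$. If $k=\lfloor(p-1)/2\rfloor$, there is such a submodel of codimension exactly $k$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:linear}
Let $f_1=1,f_2,\dots,f_p\in\cS$ be real analytic and linearly independent. Let $a_\theta=\sum_i\theta_if_i$, and suppose $\Theta=\{\theta:a_\theta\in\cD\}$ is non-empty.
\begin{enumerate}
\item If $p=2$, then $\theta_1/\theta_2$ is fast everywhere, with efficient variance $\sigma^2\lambda_H/\theta_2^2$.
\item If $p\ge3$, every $\psi\in C^2(\Theta)$ has efficient rate $\sqrt T$ at almost every point where $\dd\psi\neq0$. For almost every $\theta$, the least codimension of a submodel through $\theta$ with an everywhere fast smooth parameter is $\lfloor(p-1)/2\rfloor$.
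\end{enumerate}
\end{corollary}

\begin{remark}[\textit{The exceptional set and the rank condition}]
Take $a=\gamma-\alpha x+\delta f(x)$, and put $m:=\pi_\theta(\mathrm{id})$ and $F:=\pi_\theta(f)$. By \eqref{centred}, $\gamma=\alpha m-\delta F$, so
\[
\omega=\dd\gamma-m\,\dd\alpha+F\,\dd\delta=\alpha\,\dd m-\delta\,\dd F.
\]
The stationary mean is therefore still fast on the fOU plane $\delta=0$, and the null set in Theorem~\ref{t:fast}(1) can be non-empty.

The restriction to $\Theta_1$ is also needed. If $a=\alpha\,b(x-\mu;\eta)$ with $b$ odd in $x$, then $\pi_\theta$ is symmetric about $\mu$. Hence $\omega$ is a non-zero multiple of $\dd\mu$, and $\mu$ is fast whatever the dimension of $\eta$. In this case $\Theta_1$ is empty.
\end{remark}

We next remove all smoothness requirements on $\psi$. Call a Lipschitz curve $c\colon[0,1]\to\Theta$ \emph{horizontal} if $\omega_c(\dot c)=0$ almost everywhere. For $K\subset\Theta$, let $d_K(\theta_0,\theta_1)\in[0,\infty]$ be the infimum of
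\[
\mathrm{len}(c):=\int_0^1(\dot c^*J(c)\dot c)^{1/2}\,\dd t
\]
over horizontal curves in $K$ from $\theta_0$ to $\theta_1$. Set
\[
\mathcal R_T:=\inf_\psi\ \inf_{\widehat\psi_T}\ \sup_{\theta\in K}E^T_\theta[(\widehat\psi_T-\psi(\theta))^2],
\]
where $\psi$ ranges over all functions $K\to\R$ with $\psi(\theta_1)-\psi(\theta_0)=1$, and $\widehat\psi_T$ over all estimators.

\begin{theorem}\label{t:minimax}
Suppose Assumption~\ref{A1} holds. Let $K\subset\Theta$ be compact and convex, and let $\theta_0,\theta_1\in K$ be distinct.
\begin{enumerate}
\item $T\mathcal R_T\to d_K(\theta_0,\theta_1)^{-2}<\infty$ as $T\to\infty$.
\item If Assumption~\ref{A2} holds, $K\subset\Theta_1$, and $\theta_0,\theta_1$ are interior points of $K$, this limit is positive.
\item Each point where $\omega\wedge\dd\omega\ne0$ has a neighborhood $B$ and a constant $c>0$ such that
\[
\int_BE^T_\theta[(\widehat\psi_T-\psi(\theta))^2]\,\dd\theta\ge\frac cT\,\inf_{y\in\R}\int_B(\psi(\theta)-y)^2\,\dd\theta
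\]
for all $T\ge1$, all bounded Borel functions $\psi$ and all estimators $\widehat\psi_T$.
\end{enumerate}
\end{theorem}

The last theorem concerns general experiments. It limits the gap between two rates when the slow directions are not integrable.

\begin{theorem}\label{t:barrier}
Let $O\subset\R^p$ be open, and let $(\mathsf P^T_\theta)_{\theta\in O}$ be probability measures that are continuous in $\theta$ in total variation for each $T$. Let $A=(A_1,\dots,A_p)$ be a $C^1$ field of invertible matrices, let $1\le m<p$, and let $R_T\ge r_T\to\infty$. Suppose that LAN holds at every $\theta\in O$ with
\[
\varphi_T(\theta)=A(\theta)\,\mathrm{diag}(r_T^{-1}I_m,R_T^{-1}I_{p-m}).
\]
If some Lie bracket $[A_i,A_l]$ with $i,l\le m$ lies outside $\mathrm{span}(A_1,\dots,A_m)$ at some point, then $R_T/r_T^2\to0$.
\end{theorem}

\begin{remark}
The exponent $2$ is sharp. Near a point where $\omega\wedge\dd\omega\neq0$, the frame in Remark~\ref{r:frame} satisfies the bracket condition, with $R_T=r_T^{2-2H}$. Such points exist for every $H\in(0,1/2)$ in the models of Corollary~\ref{c:linear}(2).
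\end{remark}

\section{Asymptotic Efficiency of MLEs}\label{s:eff}
For $\psi\in C^2(\Theta)$, put
\[
s_T(\theta)^2:=\nabla\psi(\theta)^*\cI_T(\theta)^{-1}\nabla\psi(\theta)=\sup_{v\neq0}\frac{\dd\psi_\theta(v)^2}{v^*\cI_T(\theta)v}.
\]
Proposition~\ref{p:lan}(2), Taylor's theorem and \eqref{infobounds} give, uniformly in $\theta\in K$,
\begin{equation}\label{plugin}
E^T_\theta[(\psi(\widehat\theta_T)-\psi(\theta))^2]^{1/2}=(1+o(1))s_T(\theta)+O(T^{-1}).
\end{equation}

\begin{proposition}\label{p:eff}
Let $\theta$ be an interior point of $K$ with $\dd\psi_\theta\ne0$. For any estimators $\widehat\psi_T$,
\[
\lim_{M\to\infty}\varliminf_{T\to\infty}\ \sup_{|\vartheta-\theta|\le M/\sqrt T}s_T(\theta)^{-2}E^T_\vartheta[(\widehat\psi_T-\psi(\vartheta))^2]\ge1.
\]
For $\widehat\psi_T=\psi(\widehat\theta_T)$, the supremum tends to $1$ for each $M$.
\end{proposition}
\begin{proof}
By \eqref{infobounds}, $s_T\gtrsim T^{H-1}$, so $T^{-1}=o(s_T)$. The submodel $\vartheta_t=\theta+t\,s_T^{-1}\cI_T^{-1}\nabla\psi(\theta)$ is LAN in $t$ with unit information. Moreover $|\vartheta_t-\theta|\lesssim|t|/\sqrt T$ and $\psi(\vartheta_t)=\psi(\theta)+ts_T+O(t^2/T)$. The H\'ajek--Le Cam theorem \cite[Chapter~6]{LY} bounds the asymptotic minimax quadratic risk for $t$ on $[-M,M]$ from below by a number tending to $1$ as $M\to\infty$. This proves the first claim.

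If $|\vartheta-\theta|\le M/\sqrt T$, then $T^{1-H}|(\omega_\vartheta-\omega_\theta)(v)|=o(\sqrt T|v|)$. Since $J$ is continuous, $v^*\cI_T(\vartheta)v/v^*\cI_T(\theta)v\to1$ uniformly in $v\neq0$. The change of $\nabla\psi$ alters $s_T$ by $O(1/T)$. Hence $s_T(\vartheta)/s_T(\theta)\to1$ uniformly, and \eqref{plugin} applies.
\end{proof}

\subsection{Efficient Rate and Variance of a Fast Parameter}
Suppose $\dd\psi_\theta=c\,\omega_\theta\neq0$. The minimum of $v^*\cI_Tv$ subject to $\omega(v)=1$ is $j_HT^{2-2H}+O(T)$. Therefore
\begin{equation}\label{fastvar}
T^{2-2H}s_T(\theta)^2\to c^2\sigma^2\lambda_H.
\end{equation}
For the fOU process, $\omega=\alpha\,\dd\mu$, and \eqref{fastvar} gives the variance $\sigma^2\lambda_H/\alpha^2$ found in \cite{CT}.

\subsection{Efficient Rate and Variance of the Other Parameters}
The ellipsoids $\{v:v^*\cI_Tv\le T\}$ are compact and decrease to $\{v:\omega(v)=0,\ v^*Jv\le1\}$. Hence
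\[
Ts_T(\theta)^2\to\max\{\dd\psi_\theta(v)^2:\ \omega_\theta(v)=0,\ v^*J(\theta)v\le1\}.
\]
This limit is positive whenever $\dd\psi_\theta$ is not a multiple of $\omega_\theta$. The efficient rate is then $\sqrt T$.

\section{Proof of Main Results}\label{s:proof}
\subsection{Preliminary Results}
The next two propositions are proved in Sections~\ref{s:ergodic} and~\ref{s:analytic}. Write $h^\circ:=h-\pi_\theta(h)$.

\begin{proposition}\label{p:ergodic}
For $g,h\in\cS$, the integral \eqref{J} converges absolutely, is continuous in $\theta$, and satisfies $|J_\theta(h,g)|\lesssim\|h\|\|g\|$. Moreover $J_\theta(h,h)>0$ unless $h$ is constant. If $X$ has drift $a_\theta$, then for $q\ge2$ and $T\ge1$,
\begin{align}
\Big\|\frac1T\int_0^T\beta_t[h^\circ]^2\,\dd t-J_\theta(h,h)\Big\|_q&\lesssim\|h\|^2\,T^{-H},\label{erg1}\\
\Big\|T^{H-3/2}\int_0^T\beta_t[h^\circ]\beta_t[1]\,\dd t\Big\|_q&\lesssim\|h\|\,T^{-H}.\label{erg2}
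\end{align}
\end{proposition}

\begin{proposition}\label{p:analytic}
For $b\in\cD$ and $g,h\in\cS$, the functions $\lambda\mapsto\pi_{\lambda b}(g)$ and $\lambda\mapsto\chi_{\lambda b}(h,g)$ are real analytic on $(0,\infty)$.
\end{proposition}

Note that $b$, $g$ and $h$ are not assumed to be analytic.

\subsection{Proof of Theorem~\ref{t:contact}}\label{s:contact}
\underline{Reduction to a function of $\lambda$.}
By identifiability, the maps $\theta\mapsto\lambda\cdot\theta$ form a group of diffeomorphisms. Differentiating $a_{\lambda\cdot\theta}=\lambda a_\theta$ in $\theta$ shows that the space $\mathcal V:=\{v^*\dot a_{\lambda\cdot\theta}:v\in\R^p\}$ does not depend on $\lambda$. Neither does $z:=z(\lambda\cdot\theta)$, so $\Theta_k$ is invariant.

Fix $\theta\in\Theta_k$ and put $b:=a_\theta$. By the rank condition, there are $h_0,\dots,h_{2k}\in\mathcal V$ with
\[
h_j(z+x)=x^j+O(|x|^{j+1}).
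\]
Let $v_j$ be the tangent vector at $\lambda\cdot\theta$ with $\partial_{v_j}a=h_j$, and set
\[
F(\lambda):=\big(\omega\wedge(\dd\omega)^k\big)_{\lambda\cdot\theta}(v_0,\dots,v_{2k}).
\]
By \eqref{domega}, $F(\lambda)$ is a fixed linear combination of the products
\begin{equation}\label{products}
\pi_{\lambda b}(h_{i_0})\prod_{l=1}^k\chi_{\lambda b}(h_{i_{2l-1}},h_{i_{2l}}),
\end{equation}
where $(i_0,\dots,i_{2k})$ runs over the permutations of $(0,\dots,2k)$. By Proposition~\ref{p:analytic}, $F$ is analytic. For the first assertion, it suffices to show that $F(\lambda)\ne0$ for all large $\lambda$.

\underline{The limit $\lambda\to\infty$.}
Put $\varepsilon:=\lambda^{-H}$ and $\kappa_0:=-b'(z)>0$. By self-similarity,
\[
Y^\varepsilon_t:=\varepsilon^{-1}(\bar X^{\lambda b}_{t/\lambda}-z)
\]
is the stationary solution with drift $b_\varepsilon(y):=\varepsilon^{-1}b(z+\varepsilon y)$, driven by the fBm $\lambda^HB^H_{\cdot/\lambda}$. Let $Y$ be the stationary fOU process with drift $b_0(y):=-\kappa_0y$ and the same noise. We have
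\[
b_\varepsilon'\le-\kappa,\qquad |b_\varepsilon(y)-b_0(y)|\lesssim\varepsilon y^2,\qquad |b_\varepsilon'(y)+\kappa_0|\lesssim\varepsilon|y|.
\]
So \eqref{contraction} gives $\|Y^\varepsilon_t-Y_t\|_q\lesssim\varepsilon$ for every $q$. In particular,
\begin{equation}\label{dirac}
\pi_{\lambda b}(h)\to h(z)\quad\text{for every }h\in\cS.
\end{equation}
Let $h_j^\varepsilon(y):=\varepsilon^{-j}h_j(z+\varepsilon y)$. Since $h_j^{(j+1)}$ is bounded, Taylor's theorem gives, for all $y\in\R$,
\[
|h_j^\varepsilon(y)-y^j|\lesssim\varepsilon|y|^{j+1},\qquad |(h_j^\varepsilon)'(y)-(y^j)'|\lesssim\varepsilon|y|^j.
\]
The definitions of $\pi_{b_0}$ and $\chi_{b_0}$ make sense for polynomials. A change of time and dominated convergence now yield
\begin{align*}
\varepsilon^{-j}\pi_{\lambda b}(h_j)&=\pi_{b_\varepsilon}(h^\varepsilon_j)\to\pi_{b_0}(y^j),\\
\lambda\varepsilon^{1-i-j}\chi_{\lambda b}(h_i,h_j)&=\chi_{b_\varepsilon}(h^\varepsilon_i,h^\varepsilon_j)\to\chi_{b_0}(y^i,y^j).
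\end{align*}
Every product \eqref{products} contains each index once. So they all have the same scaling, and
\begin{equation}\label{Flimit}
\lambda^k\varepsilon^{-2k^2}F(\lambda)\to(\pi_{b_0}\wedge\Omega_0^k)(1,y,\dots,y^{2k}),
\end{equation}
where $\Omega_0(h,g):=\chi_{b_0}(h,g)-\chi_{b_0}(g,h)$ is a two-form on the polynomials of degree at most $2k$.

\underline{Evaluation of the limit.}
Let $C_0(t):=\E[Y_0Y_t]$, and let $\mathrm H_j$ be the monic Hermite polynomials for $\mathcal N(0,C_0(0))$. Passing from $(y^j)$ to $(\mathrm H_j)$ is a change of basis of determinant one, so it does not alter the limit in \eqref{Flimit}. Recall that $\mathrm H_j'=j\mathrm H_{j-1}$ and $\E[\mathrm H_i(Y_0)\mathrm H_j(Y_t)]=\delta_{ij}\,i!\,C_0(t)^i$. Hence
\[
\pi_{b_0}(\mathrm H_j)=\delta_{j0},\qquad \chi_{b_0}(\mathrm H_i,\mathrm H_j)=\delta_{j,i+1}\nu_i,\qquad \nu_i:=(i+1)!\int_0^\infty e^{-\kappa_0t}C_0(t)^i\,\dd t.
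\]
The function $C_0^i$ is the Fourier transform of a non-zero finite symmetric positive measure. The last integral is the integral of $\kappa_0/(\kappa_0^2+\tau^2)$ against this measure, so $\nu_i>0$.

In the dual basis $(e^j)$, we have $\pi_{b_0}=e^0$ and $\Omega_0=\sum_{i=0}^{2k-1}\nu_i\,e^i\wedge e^{i+1}$. There is only one way to split $\{1,\dots,2k\}$ into pairs of consecutive integers. Therefore
\[
\pi_{b_0}\wedge\Omega_0^k=k!\,\nu_1\nu_3\cdots\nu_{2k-1}\,e^0\wedge\dots\wedge e^{2k}\neq0.
\]
This proves the first assertion.

Finally, let $N$ be the zero set of $\omega\wedge(\dd\omega)^k$ in $\Theta_k$. It is relatively closed. For each $\theta\in\Theta_k$, the set $\{\lambda:\lambda\cdot\theta\in N\}$ is countable. By Fubini's theorem, $\lambda^{-1}\cdot N$ is null for some $\lambda$, and hence $N$ is null. \qed

\subsection{Proof of Theorem~\ref{t:fast} and Corollary~\ref{c:linear}}
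We use two observations. First, the tangent vector $v$ of the curve $\lambda\mapsto\lambda\cdot\theta$ satisfies $\partial_va=a_\theta$. By \eqref{centred}, $\pi_{\lambda a_\theta}(a_\theta)=0$, so
\begin{equation}\label{rays}
\text{the curves }\lambda\mapsto\lambda\cdot\theta\text{ are horizontal.}
\end{equation}
Second, near a point where $\omega\wedge\dd\omega\ne0$, there are smooth vector fields $A_1,A_2$ with
\begin{equation}\label{bracket}
\omega(A_1)=\omega(A_2)=0,\qquad\omega([A_1,A_2])=-\dd\omega(A_1,A_2)\ne0.
\end{equation}

\underline{Proof of (1).}
By Theorem~\ref{t:contact}, countably many neighborhoods as in \eqref{bracket} cover almost all of $\Theta_1$. In one of them, let $G$ be the set where $\psi$ is fast. The $C^1$ functions $A_1\psi$ and $A_2\psi$ vanish on $G$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Thus $[A_1,A_2]\psi=0$ almost everywhere on $G$. But on $G$ we have $\dd\psi=c\,\omega$ with $c\ne0$, so $[A_1,A_2]\psi\neq0$ there. Hence $G$ is null.

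\underline{Proof of (2).}
Suppose such coordinates exist. Assumption~\ref{A1} holds in them on each small ball, and $\omega$ does not depend on the coordinates. Proposition~\ref{p:lan}(3) with diagonal $\varphi_T$ gives, for $i\neq l$,
\[
\frac{(\cI_T)_{il}^2}{(\cI_T)_{ii}(\cI_T)_{ll}}\to\frac{\Sigma_{il}^2}{\Sigma_{ii}\Sigma_{ll}}<1.
\]
If the components $\omega_i$ and $\omega_l$ were both non-zero, this limit would be $1$ by \eqref{info}. So at most one component of $\omega$ is non-zero at each point. Near a point where $\omega_i\ne0$, we then have $\omega=\omega_i\,\dd\theta_i$. Thus $\omega\wedge\dd\omega=0$ on the whole open set, contradicting Theorem~\ref{t:contact}.

\underline{Proof of (3).}
Let $\theta\in O$ and $\dd\psi_\theta(v)=0$, and put $h:=v^*\dot a_\theta$. By \eqref{rays}, $\psi(\lambda\cdot\vartheta)=\psi(\vartheta)$ for $(\lambda,\vartheta)$ near $(1,\theta)$. Let $v_\lambda$ be the image of $v$ under the differential of $\vartheta\mapsto\lambda\cdot\vartheta$. Then $\dd\psi(v_\lambda)=0$ and $\partial_{v_\lambda}a=\lambda h$. Since $\psi$ is fast at $\lambda\cdot\theta$, we get $\pi_{\lambda a_\theta}(h)=0$ for $\lambda$ near $1$.

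By Proposition~\ref{p:analytic}, this holds for all $\lambda>0$, and \eqref{dirac} gives $h(z)=0$. Therefore $\dd z(v)=-h(z)/a_\theta'(z)=0$. So $\dd z$ is a multiple of $\dd\psi$. Where $\dd z\ne0$, the two functions have the same local level sets.

\underline{Proof of (4).}
Let $\omega\wedge(\dd\omega)^k\ne0$ at $\theta$. Suppose $\psi$ is fast throughout a submodel $S\ni\theta$ of codimension $m$. Its level set $S_0$ through $\theta$ is a submanifold of $\Theta$ of codimension $m+1$. On $S_0$ the form $\omega$ restricts to zero, and hence so does $\dd\omega$. Choose a basis $\omega_\theta,\eta^1,\dots,\eta^m$ of the covectors that vanish on $T_\theta S_0$. Then
\[
\dd\omega_\theta=\omega_\theta\wedge\zeta^0+\sum_{i=1}^m\eta^i\wedge\zeta^i
\]
for some covectors $\zeta^i$. It follows that $\omega\wedge(\dd\omega)^{m+1}=0$ at $\theta$, so $m\ge k$.

If $k=\lfloor(p-1)/2\rfloor$, then $\omega\wedge(\dd\omega)^{k+1}$ vanishes identically, since its degree exceeds $p$. Pfaff's theorem \cite[Chapter~II, Section~3]{BCG} then gives local coordinates $w_1,\dots,w_p$ in which
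\[
\omega=c\,(\dd w_1+w_2\,\dd w_3+\dots+w_{2k}\,\dd w_{2k+1})
\]
with a non-vanishing function $c$. Fix $w_3,w_5,\dots,w_{2k+1}$ at their values at $\theta$. This defines a submodel of codimension $k$ in which $w_1$ is fast.

\underline{Proof of Corollary~\ref{c:linear}.}
The set $\Theta$ is an open convex cone, and both assumptions hold. If $p=2$, \eqref{centred} gives $\pi_\theta(f_2)=-\theta_1/\theta_2$. Hence $\omega=\theta_2\,\dd(\theta_1/\theta_2)$, and \eqref{fastvar} applies.

Let $p\ge3$ and $k=\lfloor(p-1)/2\rfloor$. The Wronskian of linearly independent analytic functions is not identically zero, so it has at most countably many zeros $x_l$. Outside the hyperplanes $\{\theta:a_\theta(x_l)=0\}$, it is non-zero at $z(\theta)$, and then $\theta\in\Theta_k\subset\Theta_1$. Now apply parts (1) and (4) of the theorem and Section~\ref{s:eff}. \qed

\subsection{Proof of Theorem~\ref{t:minimax}}
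\underline{A Cram\'er--Rao inequality.}
Fix $T$ and a bounded estimator $\widehat\psi_T$. Put
\[
m(\theta):=E^T_\theta[\widehat\psi_T],\qquad r(\theta):=E^T_\theta[(\widehat\psi_T-\psi(\theta))^2].
\]
Let $\Lambda_v:=\dd P^T_{\theta+v}/\dd P^T_\theta$ and $S_v:=\int_0^T\beta_t[\partial_va]\,\dd W_t$. By \eqref{girsanov}, as $v\to0$,
\[
\|\log\Lambda_v-S_v\|_1=O(|v|^2),\qquad \|\sqrt{\Lambda_v}-1\|_2^2\le-\E[\log\Lambda_v]=O(|v|^2).
\]
So $|v|^{-1}(2(\sqrt{\Lambda_v}-1)-S_v)$ tends to zero in probability and is bounded in $L^2$. It therefore tends to zero in $L^1$. Since $\Lambda_v-1=2(\sqrt{\Lambda_v}-1)+(\sqrt{\Lambda_v}-1)^2$, the function $m$ is differentiable with $\dd m(v)=\E[\widehat\psi_TS_v]$. This derivative is locally bounded, so $m$ is locally Lipschitz.

If $\omega_\theta(v)=0$, then $\partial_va=(\partial_va)^\circ$. Using $\E[S_v]=0$ and \eqref{erg1}, we obtain
\begin{equation}\label{CR}
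\dd m_\theta(v)^2\le r(\theta)\,T\big(v^*J(\theta)v+CT^{-H}|v|^2\big),\qquad (m(\theta)-\psi(\theta))^2\le r(\theta).
\end{equation}

\underline{The lower bound in (1).}
We may assume $\psi(\theta_0)=0$ and $\psi(\theta_1)=1$. Projecting both $\psi$ and $\widehat\psi_T$ onto $[0,1]$ does not increase the risk. Put $\bar r:=\sup_Kr$. Integrating \eqref{CR} along a horizontal curve $c$ in $K$ from $\theta_0$ to $\theta_1$ gives
\[
1-2\sqrt{\bar r}\le m(\theta_1)-m(\theta_0)\le\sqrt{\bar rT}\,(\mathrm{len}(c)+o(1)).
\]
The $o(1)$ term does not depend on $\psi$ or $\widehat\psi_T$. Hence $\varliminf T\mathcal R_T\ge d_K(\theta_0,\theta_1)^{-2}$. Also $d_K(\theta_0,\theta_1)\gtrsim|\theta_1-\theta_0|>0$, since $J$ is uniformly positive definite on $\ker\omega$.

\underline{The upper bound in (1).}
For large $n$, let $K_n\subset\Theta$ be the closed $1/n$-neighborhood of $K$. Let $d_n$ be the length distance in $K_n$ for the continuous Riemannian metric $G_n:=J+n\,\omega^{\otimes2}$. Then $d_n(\theta_0,\theta_1)$ increases to a limit $d_\infty\le d_K(\theta_0,\theta_1)$.

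We claim that equality holds. We may assume $d_\infty<\infty$. Choose curves $c_n$ in $K_n$ from $\theta_0$ to $\theta_1$ whose $G_n$-speed is at most $d_\infty+1/n$. They are uniformly Lipschitz. Along a subsequence, they converge uniformly to a curve $c$ in $K$, and $\dot c_n\to\dot c$ weakly in $L^2$. By lower semicontinuity, $\int_0^1\dot c^*G_l(c)\dot c\,\dd t\le d_\infty^2$ for every $l$. So $c$ is horizontal and $\mathrm{len}(c)\le d_\infty$, which proves the claim.

The Lipschitz function $f:=d_n(\theta_0,\cdot)$ satisfies $\nabla f^*G_n^{-1}\nabla f\le1$ almost everywhere in $K_n$. Mollifying, cutting off outside a neighborhood of $K$, and normalizing, we obtain $\psi_n\in C^\infty(\Theta)$ with
\[
\psi_n(\theta_1)-\psi_n(\theta_0)=1,\qquad \sup_K\nabla\psi_n^*G_n^{-1}\nabla\psi_n\le d_n(\theta_0,\theta_1)^{-2}+1/n.
\]
For large $T$ we have $\cI_T\ge TG_n$. So \eqref{plugin} gives $\varlimsup T\mathcal R_T\le d_n(\theta_0,\theta_1)^{-2}+1/n$. Now let $n\to\infty$.

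\underline{Proof of (2).}
Call two points of $\mathrm{int}\,K$ equivalent if a horizontal curve in $\mathrm{int}\,K$ joins them. Given $\theta\in\mathrm{int}\,K$, Theorem~\ref{t:contact} provides $\lambda$ arbitrarily close to $1$ with $\omega\wedge\dd\omega\neq0$ at $\lambda\cdot\theta$. Near that point, horizontal vector fields and their brackets span $\R^p$, by \eqref{bracket}. By the Chow--Rashevskii theorem \cite[Chapter~2]{Mo}, the class of $\lambda\cdot\theta$ contains a neighborhood of $\lambda\cdot\theta$. Moving back along the curves \eqref{rays}, we see that it contains a neighborhood of $\theta$. So all classes are open. Since $\mathrm{int}\,K$ is connected, there is only one class, and $d_K(\theta_0,\theta_1)<\infty$.

\underline{Proof of (3).}
A local frame $A_1,\dots,A_{p-1}$ of $\ker\omega$ satisfies H\"ormander's condition by \eqref{bracket}. On a sufficiently small Carnot--Carath\'eodory ball $B$ for this frame, Jerison's inequality \cite{Je} states that
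\[
\inf_{y\in\R}\int_B(f-y)^2\,\dd\theta\le C\sum_i\int_B(A_if)^2\,\dd\theta
\]
for smooth $f$. By mollification, it holds for $f$ that are locally Lipschitz on $\Theta$. Truncate $\widehat\psi_T$ at $\pm\sup|\psi|$, apply the inequality to $m$, and use both parts of \eqref{CR}. \qed

\subsection{Proof of Theorem~\ref{t:barrier}}
Let $d_{\mathrm{TV}}\le 1$ be the total variation distance. Under LAN, the likelihood ratios converge jointly in law to variables of mean one. They are therefore uniformly integrable, and the singular parts are negligible. So for $u_T\to u$ and $u_T'\to u'$,
\begin{equation}\label{TV}
d_{\mathrm{TV}}(\mathsf P^T_{\theta+\varphi_Tu_T},\mathsf P^T_{\theta+\varphi_Tu'_T})\to d_{\mathrm{TV}}\big(\mathcal N(u,\Sigma^{-1}),\mathcal N(u',\Sigma^{-1})\big).
\end{equation}
Suppose that $R_T\ge cr_T^2$ along a sequence $T\to\infty$, with $c>0$, and restrict $T$ to this sequence. Let $w$ be the vector of the last $p-m$ components of $A^{-1}(DA_l)A_i$. Since $[A_i,A_l]=(DA_l)A_i-(DA_i)A_l$, we may assume, exchanging $i$ and $l$ if necessary, that $w\ne0$ on a closed ball $B\subset O$.

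For large $n$, let $F_n$ be the set of $\theta\in B$ such that
\[
d_{\mathrm{TV}}(\mathsf P^T_\theta,\mathsf P^T_{\theta+\delta A_l(\theta)/r_T})\le1/2\quad\text{for all }|\delta|\le1/n\text{ and }T\ge n.
\]
These sets are closed, and they cover $B$ by \eqref{TV}. By Baire's theorem, some $F_n$ has an interior point $\theta$. Fix $t>0$ and put
\[
\delta_T:=\frac{c\,r_T^2}{nR_T}\le\frac1n,\qquad\theta_T':=\theta+\frac{tA_i(\theta)}{r_T},\qquad\theta_T'':=\theta_T'+\frac{\delta_TA_l(\theta_T')}{r_T}.
\]
For large $T$, $\theta_T'\in F_n$, so the laws at $\theta_T'$ and $\theta''_T$ are at distance at most $1/2$.

On the other hand, $\varphi_T(\theta)^{-1}(\theta_T'-\theta)=te_i$. Expand $A_l(\theta'_T)$ to first order at $\theta$. The first $m$ components of $\varphi_T(\theta)^{-1}(\theta_T''-\theta_T')$ are bounded, and the last $p-m$ converge to $(ct/n)\,w(\theta)$. Passing to a subsequence, this contradicts \eqref{TV} when $t$ is large. \qed

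\subsection{Proof of Proposition~\ref{p:lan}}\label{s:lan}
All estimates below are uniform in the true value $\theta\in K$. For $\vartheta\in K'$, put
\[
g_\vartheta:=\int_0^1\dot a_{\theta+s(\vartheta-\theta)}\,\dd s,\qquad x:=\sqrt T(\vartheta-\theta),\qquad y:=T^{1-H}\pi_\theta(a_\vartheta-a_\theta).
\]
Then $a_\vartheta-a_\theta=T^{-1/2}x^*g_\vartheta^\circ+T^{H-1}y$. Let $L(\vartheta)$ be the log-likelihood ratio of $\vartheta$ against $\theta$, and set
\[
M_T(\vartheta):=T^{-1/2}\int_0^T\beta_t[g^\circ_\vartheta]\,\dd W_t,\qquad N_T:=T^{H-1}\int_0^T\beta_t[1]\,\dd W_t.
\]
All $\vartheta$-derivatives of $g_\vartheta$ are bounded in $\|\cdot\|$. Apply Proposition~\ref{p:ergodic}, polarization and the Burkholder--Davis--Gundy inequality to these derivatives, and then the Sobolev embedding on $K'$. It follows that $L$ has a smooth version and that $\zeta_T:=|N_T|+\|M_T\|_{C^1(K')}$ is bounded in every $L^q$. Moreover, simultaneously for all $\vartheta\in K'$,
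\begin{equation}\label{expansion}
\Big|L(\vartheta)-x^*M_T(\vartheta)-yN_T+\frac12\big(J_\theta(x^*g_\vartheta,x^*g_\vartheta)+j_Hy^2\big)\Big|\le\epsilon_T(|x|^2+y^2),
\end{equation}
where $\|\epsilon_T\|_q\lesssim T^{-H}$ for every $q$.

Consider the compact set of triples $(\theta,\vartheta,e)$ with $|e|=1$ and $\vartheta-\theta=|\vartheta-\theta|e$. On this set, $e^*g_\vartheta$ is not the zero function, by Assumption~\ref{A1}(2). So the continuous function $J_\theta(e^*g_\vartheta,e^*g_\vartheta)+j_H\pi_\theta(e^*g_\vartheta)^2$ has a positive minimum. Since $|y|\ge|\pi_\theta(x^*g_\vartheta)|$ for $T\ge1$, there is $c>0$ such that
\begin{equation}\label{coercive}
L(\vartheta)\le\zeta_T(|x|+|y|)-c(|x|^2+y^2)\quad\text{on }\{\epsilon_T\le c\}.
\end{equation}
Put $u:=\cI_T(\theta)^{1/2}(\vartheta-\theta)$ and $y_0:=T^{1-H}\omega_\theta(\vartheta-\theta)$. Then
\begin{equation}\label{uxy}
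\begin{gathered}
|u|^2=x^*J(\theta)x+j_Hy_0^2\asymp|x|^2+y_0^2,\qquad |y-y_0|\lesssim T^{-H}|x|^2,\\
u^*\Delta_T=x^*M_T(\theta)+y_0N_T.
\end{gathered}
\end{equation}

By Proposition~\ref{p:ergodic}, the quadratic variation of $u^*\Delta_T$ tends to $|u|^2$. The martingale central limit theorem, applied along arbitrary sequences $\theta_T\in K$, gives the uniform convergence of $\Delta_T$. Together with \eqref{expansion} and \eqref{uxy}, this proves (1).

Let $\widehat u$ correspond to $\vartheta=\widehat\theta_T$. Since $L(\widehat\theta_T)\ge0$, \eqref{coercive} and \eqref{uxy} give $|\widehat u|\lesssim\zeta_T+\zeta_T^2$ on $\{\epsilon_T\le c\}$. The complementary event has probability $O(T^{-Hq})$ for every $q$, and $|\widehat u|\lesssim T$ on it. So all moments of $\widehat u$ are bounded. Comparing the likelihood at $\widehat u$ and at $u=\Delta_T$ by means of (1) gives $\widehat u-\Delta_T\to0$ in probability. This proves (2).

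Sufficiency in (3) follows from (1). Conversely, assume LAN with $(\varphi_T,\Sigma)$. Fix $v$ and put $u_T:=\cI_T(\theta)^{1/2}\varphi_Tv$. If $|u_T|\to\infty$ along a subsequence, \eqref{coercive} and \eqref{uxy} give $L(\theta+\varphi_Tv)\to-\infty$ in probability, which contradicts LAN. So $u_T$ is bounded. Comparing the limit laws with those in (1) gives $|u_T|^2\to v^*\Sigma v$. \qed

\subsection{Proof of Proposition~\ref{p:ergodic}}\label{s:ergodic}
By homogeneity we may assume $\|g\|,\|h\|\le1$. As in \cite{C18}, we use Malliavin derivatives and the Gaussian Poincar\'e inequality. We differentiate with respect to the two-sided Wiener process $\widetilde W$ in the Mandelbrot--van Ness representation of $B^H$, and use the $L^q$ form of the inequality \cite{Pi}:
\begin{equation}\label{poincare}
\|F-\E F\|_q\le C_q\big\|\,\|DF\|_{L^2(\R)}\big\|_q,\qquad q\ge2.
\end{equation}

\underline{A bound on the derivative.}
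We have $U_t=\int\rho_0(t-s)\,\dd\widetilde W_s$, where
\[
\rho_0(u)=C\Big(u^{H-1/2}-\int_0^ue^{-(u-v)}v^{H-1/2}\,\dd v\Big)\mathbf 1_{u>0}.
\]
Thus $|\rho_0|\lesssim\rho$, where $\rho(u):=\min(u^{H-1/2},u^{H-3/2})\mathbf 1_{u>0}$ belongs to $L^1\cap L^2$. Differentiating the equation $(\bar X-U)'=a_\theta(\bar X)+U$ gives
\[
D_s\bar X_t=\rho_0(t-s)+\int_{-\infty}^te^{\int_u^ta_\theta'(\bar X_r)\dd r}\,(a'_\theta(\bar X_u)+1)\rho_0(u-s)\,\dd u.
\]
Consequently,
\begin{equation}\label{malliavin}
|D_s\bar X_t|\lesssim\rho(t-s).
\end{equation}

\underline{Properties of $J_\theta$.}
By the Clark--Ocone formula and \eqref{malliavin},
\[
|\mathrm{Cov}[h(\bar X_t),g(\bar X_0)]|\lesssim\int\rho(t-s)\rho(-s)\,\dd s.
\]
The right side is bounded and integrable in $t$. This gives the absolute convergence and the bound on $J_\theta$. Continuity follows from \eqref{contraction} and dominated convergence.

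If $h$ is not constant, then $h(\bar X_0)$ has positive variance, because $\pi_\theta$ has full support. By Bochner's theorem, the covariance function of $h(\bar X)$ then has a positive integral against $e^{-y|t|}$ for each $y>0$. Since $\Gamma(2H)|t|^{-2H}=\int_0^\infty y^{2H-1}e^{-y|t|}\dd y$, we get $J_\theta(h,h)>0$.

\underline{A stationary approximation.}
Let $w$ be locally integrable on $[0,\infty)$, with $\rho*|w|\in L^2$. By \eqref{poincare} and \eqref{malliavin}, the following improper integral converges in $L^q$, and
\begin{equation}\label{weights}
\Big\|\int_0^\infty w(r)h^\circ(\bar X_{t-r})\,\dd r\Big\|_q\lesssim\|\rho*|w|\|_{L^2}.
\end{equation}
Take $w(r)=r^{-1/2-H}$. Splitting the convolution at its midpoint gives
\[
\rho*w(u)\lesssim\ell(u):=(1+u)^{-1/2-H}\mathbf 1_{u>0}.
\]
So $\xi_t:=(\sigma\bar d_H)^{-1}\int_0^\infty r^{-1/2-H}h^\circ(\bar X_{t-r})\,\dd r$ is a centered stationary process with bounded moments, and $|D_s\xi_t|\lesssim\ell(t-s)$. The identity
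\begin{equation}\label{beta}
\int_0^\infty r^{-1/2-H}(r+|t|)^{-1/2-H}\,\dd r=\mathrm B(1/2-H,2H)\,|t|^{-2H}
\end{equation}
shows that $\E[\xi_t^2]=J_\theta(h,h)$.

The difference $\xi_t-\cK(h^\circ(\bar X))(t)$ is a constant times an integral as in \eqref{weights}, with weight
\[
w_t(r)=r^{-1/2-H}\big(1-(1-r/t)_+^{1/2-H}\big).
\]
By Young's inequality and scaling, $\|\rho*w_t\|_{L^2}\le\|\rho\|_{L^1}\|w_t\|_{L^2}\lesssim t^{-H}$. By \eqref{contraction}, replacing $\bar X$ by $X$ adds an $L^q$ error of order $\int_0^t(t-s)^{-1/2-H}e^{-\kappa s}\dd s\lesssim t^{-H}$. Hence
\[
\|\beta_t[h^\circ]-\xi_t\|_q\lesssim t^{-H}\quad\text{for all }t>0\text{ and }q\geq2.
\]
It therefore suffices to prove \eqref{erg1} and \eqref{erg2} with $\xi_t$ in place of $\beta_t[h^\circ]$.

\underline{Fluctuations.}
For $f\in L^2[0,T]$, \eqref{beta} and Young's inequality give
\[
\int_\R\Big(\int_0^T|f(t)|\ell(t-s)\,\dd t\Big)^2\dd s\lesssim\int_0^T\!\!\int_0^T\frac{|f(t)f(t')|}{|t-t'|^{2H}}\,\dd t\,\dd t'\lesssim T^{1-2H}\|f\|_{L^2[0,T]}^2.
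\]
Use this in \eqref{poincare}, first with $f=\xi$ and then with $f=\beta[1]$. We obtain
\[
\Big\|\int_0^T(\xi_t^2-\E\xi_t^2)\,\dd t\Big\|_q\lesssim T^{1-H},\qquad\Big\|\int_0^T\xi_t\beta_t[1]\,\dd t\Big\|_q\lesssim T^{3/2-2H}.
\]
These are the required bounds. \qed

\subsection{Proof of Proposition~\ref{p:analytic}}\label{s:analytic}
Since $b\in\cD$ is arbitrary, it suffices to prove analyticity at $\lambda=1$. Let $X$ have drift $b$, and put
\[
M_n:=\int_0^n\beta_t[b]\,\dd W_t,\qquad Q_n:=\int_0^n\beta_t[b]^2\,\dd t.
\]
For a general perturbation of the drift, the corresponding quadratic variation has order $n^{2-2H}$, which is too large for the argument below. For the perturbation $b$ itself, it has order $n$ even in the sense of exponential moments.

\begin{lemma}\label{l:exp}
There are $\delta,C>0$ such that $\E[e^{\delta Q_n}]\le e^{Cn}$ for all $n\ge1$.
\end{lemma}
\begin{proof}
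The process $Z:=X-U$ has $C^1$ paths, and
\begin{equation}\label{key}
b(X)=Z'-U.
\end{equation}
As in \eqref{contraction},
\[
|Z_t|\le e^{-\kappa t}|x_0-U_0|+\int_0^te^{-\kappa(t-s)}|b(U_s)+U_s|\,\dd s,\qquad|Z_t'|\lesssim1+|Z_t|+|U_t|.
\]
Hence $\|Z\|^2_{W^{1,2}[0,n]}\lesssim n+U_0^2+\|U\|^2_{L^2[0,n]}$. By reflection and a cutoff, extend $Z|_{[0,n]}$ to $f\in W^{1,2}(\R)$, with norm at most a constant independent of $n$ times $\|Z\|_{W^{1,2}[0,n]}$. Since $2H+1\in(0,2)$, \eqref{CM} gives
\[
\|\cK Z'\|^2_{L^2[0,n]}\lesssim\int_\R|\tau|^{2H+1}|\widehat f(\tau)|^2\,\dd\tau\lesssim\|Z\|^2_{W^{1,2}[0,n]}.
\]
By \eqref{key}, it follows that $Q_n\lesssim n+|G|^2$, where
\[
G:=(U_0,\,U|_{[0,n]},\,\cK U|_{[0,n]})
\]
is a centered Gaussian vector in the Hilbert space $\R\times L^2[0,n]^2$, with norm $|\cdot|$.

The vector $G$ is the image of the white noise $\dd\widetilde W$ under the operator
\[
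\phi\mapsto\big(\rho_0*\phi(0),\ \rho_0*\phi,\ \cK(\rho_0*\phi)\big),\qquad\phi\in L^2(\R).
\]
We have $\rho_0\in L^1\cap L^2$. Also $|\widehat{\rho_0}(\tau)|^2$ is proportional to the fOU spectral density $|\tau|^{1-2H}/(1+\tau^2)$, see \cite{CKM}. By \eqref{CM}, the norm of this operator is bounded uniformly in $n$. So the eigenvalues $\mu_i$ of the covariance of $G$ are bounded uniformly in $n$.

Next, \eqref{weights} applied to $U$, with a weight dominated by $r^{-1/2-H}$, gives $\sup_t\|\cK U(t)\|_2<\infty$. Thus $\sum_i\mu_i=\E|G|^2\lesssim n$. For a small $\delta'>0$ independent of $n$,
\[
\E[e^{\delta'|G|^2}]=\prod_i(1-2\delta'\mu_i)^{-1/2}\le e^{2\delta'\sum_i\mu_i}\le e^{Cn}.\qedhere
\]
\end{proof}

For complex $\zeta$ with $|\zeta|\le1/2$, let $F_n(\zeta)$ be either $g(X_n)$ or
\[
g'(X_n)\int_0^ne^{(1+\zeta)\int_s^nb'(X_u)\dd u}h(X_s)\,\dd s.
\]
These variables are holomorphic in $\zeta$ and bounded in every $L^q$, uniformly in $n$ and $\zeta$. Put
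\[
\mathcal E_n(\zeta):=\exp(\zeta M_n-\zeta^2Q_n/2),\qquad\Phi_n(\zeta):=\E[F_n(\zeta)\mathcal E_n(\zeta)].
\]
With $x:=\mathrm{Re}\,\zeta$, we have
\[
|\mathcal E_n(\zeta)|^2\le e^{2xM_n-4x^2Q_n}\,e^{5|\zeta|^2Q_n}.
\]
The square of the first factor is an exponential supermartingale. Choose $r\in(0,1/2]$ with $10r^2\le\delta$. The Cauchy--Schwarz inequality and Lemma~\ref{l:exp} give $\|\mathcal E_n(\zeta)\|_2\le e^{Cn}$ for $|\zeta|\le r$. By uniform integrability, $\Phi_n$ is continuous on this disc, and by the theorems of Fubini and Morera it is holomorphic inside. Moreover, for some $C_1>0$,
\[
|\Phi_{n+1}(\zeta)-\Phi_n(\zeta)|\le e^{C_1n}\quad\text{for }|\zeta|\le r.
\]
For real $\zeta$, \eqref{girsanov} identifies $\Phi_n(\zeta)$ with $\pi^n_{(1+\zeta)b}(g)$ or $\chi^n_{(1+\zeta)b}(h,g)$. So \eqref{expconv} gives, for some $c_1>0$ and all large $n$,
\[
|\Phi_{n+1}(\zeta)-\Phi_n(\zeta)|\le e^{-c_1n}\quad\text{for }\zeta\in[-r,r].
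\]

Let $\varpi(\zeta)$ be the harmonic measure of $[-r,r]$ seen from $\zeta$, in the upper or lower half-disc that contains $\zeta$. The two-constants theorem \cite[Section~4.3]{Ra} gives
\[
|\Phi_{n+1}(\zeta)-\Phi_n(\zeta)|\le\exp\big(n\,[C_1(1-\varpi(\zeta))-c_1\varpi(\zeta)]\big).
\]
Since $\varpi(\zeta)\to1$ as $\zeta\to0$, the right side is at most $e^{-c_1n/2}$ on a smaller disc that does not depend on $n$. There $\Phi_n$ converges uniformly to a holomorphic function. By \eqref{expconv}, this function equals $\pi_{(1+\zeta)b}(g)$ or $\chi_{(1+\zeta)b}(h,g)$ for real $\zeta$. \qed

\end{document}
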